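# When Can GFlowNets Learn Every Distribution? A Zero–One Law for GNN Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

GFlowNets that build graphs usually choose their actions with a graph neural network (GNN), which cannot tell all graphs apart. This need not be fatal: a graph can be built in many orders, and a policy may steer around the states it confuses. We show that steering does not restore universality. Take a graph class closed under subgraphs and disjoint unions, and an encoder that respects disjoint unions, such as a Weisfeiler–Leman (WL) test. If the encoder separates the graphs of the class, edge-adding GFlowNets with look-ahead sample every distribution on it exactly. If it confuses a single pair, some target on $n$ nodes keeps all of them at total variation $1-O(\sqrt{\log n/n})$, whatever the backward policy. We then allow any reward-independent process that only adds a few nodes and edges at a time, policies of WL order up to $c_\varepsilon\log n$, and $n^{1-\varepsilon}$ bits of global memory. Some target on connected graphs of maximum degree three still forces error $1-\exp(-n^{1-\varepsilon})$. Lastly, for atom-by-atom generation with logarithmic order and $\sqrt n$ bits of memory, we give a polynomial-time reward that forces error $1-n^{-\Omega(1)}$. All lower bounds assume that nodes carry no identifiers or random features.

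## 1 Introduction

Generative flow networks (GFlowNets; Bengio et al., 2021; 2023) sample an object in proportion to a reward by constructing it step by step. When the object is a graph, the forward policy is typically a GNN, whose power is bounded by the WL test (Xu et al., 2019; Morris et al., 2019). Silva et al. (2025) began the study of what this means for sampling. They proved universality for trees, exhibited tree-shaped state graphs on which 1-WL policies fail, and proposed *look-ahead* (LA) GFlowNets, which also embed the state that an action leads to. They left higher-order GNNs for future work.

Their counterexamples, and the later ones known to us (Kim et al., 2025; da Silva et al., 2026a;b), place the sampler in front of two actions that it cannot distinguish. In a realistic state graph, such a fork may be avoidable. There are exponentially many routes to a graph, and a GFlowNet with a learned backward policy is free to choose among them. This freedom is real: with look-ahead, a 1-WL policy can sample any distribution over 2-regular graphs, although 1-WL confuses all such graphs of a given size (Remark 1). The basic question is therefore open: *when can a GNN-based GFlowNet, free to choose its routes, represent every target?*

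We answer it for classes closed under subgraphs and disjoint unions. LA-GFlowNets are universal exactly when their encoder solves the isomorphism problem on the class. Otherwise, their worst-case error tends to one. The obstruction is global. To avoid a confusion, a policy must record its intentions in the partial graph. If the target is spread over enough graphs, there are not enough distinguishable partial graphs to go around.

The same principle defeats much stronger samplers. Higher-order GNNs, fragment actions, finite mixtures and bounded recurrent memory can be combined, within the limits stated in Section 4, and the best policy still has almost no overlap with some target. That target is obtained by a random choice. In Section 5, we use randomness extractors to obtain an explicit one for atom-by-atom generation.

**Table 1: Main results.** Errors are in total variation, and hold for every backward policy and loss.

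| Setting | Result | |
|---|---|---|
| **Section 3.** Edge addition with look-ahead; class closed under subgraphs and unions; compositional encoder | Worst-case error is $0$ if the encoder separates the class, and tends to $1$ otherwise | Thm. 1 |
| **Section 4.** Any monotone state graph; order $\le c_\varepsilon\log n$; $n^{1-\varepsilon}$ memory bits | Error $\ge1-\exp(-n^{1-\varepsilon})$ for some target on connected subcubic graphs | Thm. 2 |
| **Section 5.** Atom-by-atom generation; order $\le c\log n$; $\sqrt n$ memory bits | Error $\ge 1-n^{-\Omega(1)}$ for a polynomial-time reward | Thm. 3 |

## 2 Background

**Notations.** Graphs are finite and simple, and have node features only in Section 5. We write $e(G)$ for the number of edges, $\sqcup$ for disjoint union, and $\#$ for cardinality. *Subcubic* means maximum degree at most three. The target $\pi$ and the sampling distribution $p_T$ are distributions over isomorphism classes, and $U_M$ is uniform on a set $M$. The *overlap* of two distributions is
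$$\mathrm{ov}(p,\pi)=\sum_x\min\{p(x),\pi(x)\}=1-\mathrm{TV}(p,\pi).$$

**GFlowNets.** A *state graph* is a finite DAG with one source $s_o$. Its edges, which may be parallel, are called *actions*, and each sink is labeled by an output. A GFlowNet consists of a forward policy $p_F$, a backward policy and a flow. The law $p_T$ of the output depends only on $p_F$. Hence a lower bound for all forward policies of an architecture holds for every backward policy, loss and training procedure. We allow rewards to vanish. Adding a small constant makes them positive and changes our bounds by arbitrarily little.

**Signatures.** An architecture assigns to each action $\alpha$ a *signature* $\sigma(\alpha)$, which is everything the network knows about it. A *policy* is a softmax over the available actions,
$$p_F(\alpha\mid s)\propto\exp\theta(\sigma(\alpha)),$$
where $\theta$ is an arbitrary function with values in $[-\infty,\infty)$, finite on some action at each non-sink state that the policy reaches. Width and depth are thus unrestricted.

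**The WL hierarchy.** The *$k$-WL type* of a graph $G$ with a tuple of nodes $\bar u$ is the result of the $k$-dimensional WL test after individualizing $\bar u$. Equivalently, it is the theory of $G$ in counting logic with $k+1$ variables and constants for $\bar u$ (Cai et al., 1992). We write $\equiv_k$ for equality of types. Message-passing GNNs correspond to $k=1$. Appendix B collects the facts we use.

## 3 A Zero–One Law for Look-Ahead GFlowNets

Let $\mathcal C$ be a nonempty class of graphs closed under isomorphism, subgraphs and disjoint unions, and let $\mathcal C_n$ be its members with $n$ nodes. Examples are forests, planar graphs, and graphs of bounded treewidth or bounded degree. The *edge-adding state graph* starts from $n$ isolated nodes. At each state, the sampler either stops or adds an edge that keeps the graph in $\mathcal C$.

**Definition 1 (Compositional encoder).** An *encoder* $\Phi$ assigns isomorphism-invariant values $\Phi(G)$ to graphs and $\Phi(G,uv)$ to graphs with a marked pair of nodes. It is *compositional* if, whenever $A$ and $B$ have equally many nodes and $\Phi(A)=\Phi(B)$,
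$$\Phi(X\sqcup A)=\Phi(X\sqcup B)\quad\text{and}\quad\Phi(X\sqcup A,uv)=\Phi(X\sqcup B,uv)$$
for every graph $X$ and all nodes $u,v$ of $X$.

Color refinement with any number of rounds is compositional, as are the $k$-WL types and the adjacency spectrum.

**Definition 2 (LA-GFlowNet over $\Phi$).** Adding $uv$ to $s$ has signature $(\Phi(s),\Phi(s,uv),\Phi(s+uv))$. Stopping has signature $\Phi(s)$.

For color refinement, this contains the parameterization of Silva et al. (2025, Eq. 7). We first show that confusing two graphs does not by itself prevent sampling them.

**Remark 1 (Steering around collisions).** Let $\mathcal C$ be the graphs of maximum degree two, and let $\Phi$ be stable color refinement. All 2-regular graphs in $\mathcal C_n$ have the same encoding. Nevertheless, every distribution over them is sampled exactly by an LA-GFlowNet. The policy first builds paths of the desired lengths, which it can see, and then closes them into cycles.

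This policy uses unfinished paths as memory. The trick is unavailable when those paths may also belong to the final graph. The next theorem shows that no other trick can replace it.

**Theorem 1 (Zero–one law).** *Let $\mathcal C$ be closed under subgraphs and disjoint unions, and let $\Phi$ be compositional. Consider LA-GFlowNets over $\Phi$ on the edge-adding state graph.*

*(a) Suppose that $\Phi$ separates any two non-isomorphic graphs of $\mathcal C$ with equally many nodes. Then, for every $n$, every distribution on $\mathcal C_n$ is sampled exactly by some policy.*

*(b) Otherwise, there is a constant $C=C(\mathcal C,\Phi)$ with the following property. For every $n\ge2$, there is a set $M\subseteq\mathcal C_n$ of at most $n^C$ graphs such that every policy satisfies*
$$\mathrm{TV}(p_T,U_M)\ \ge\ 1-C\sqrt{\frac{\log n}{n}}.$$

Part (a) is the usual flow construction, and the content is in part (b). The hard target has polynomial support, so it could be sampled from a small table. Part (b) rests on a bound that applies to every architecture.

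**Lemma 1 (Capacity).** *Let $\mathcal Y$ be a set of $N$ outputs. Call an action* useful *if it lies on a complete trajectory with output in $\mathcal Y$. Suppose that these trajectories have length at most $T$, that each state has at most $D$ useful actions, and that useful actions have at most $P$ distinct signatures. Put $\Gamma=\max\{2,N,P,T,D\}$. Then there is a nonempty $M\subseteq\mathcal Y$ such that every policy satisfies*
$$\mathrm{ov}(p_T,U_M)\le C_0\sqrt{\frac{P\log\Gamma}{N}},$$
*where $C_0$ is an absolute constant. If $P\log\Gamma\le N$, all but a $1/\Gamma$ fraction of the subsets of size $\lceil\sqrt{NP\log\Gamma}\rceil$ have this property.*

To apply the lemma, take two confused graphs $A$ and $B$. Let $\mathcal Y$ consist of the $n$-node graphs whose components are subgraphs of $A$ or $B$. No route to $\mathcal Y$ can leave $\mathcal Y$. Its members are the points of a lattice region of some dimension $d$, and the encoder collapses one direction of the lattice. Thus there are $\Theta(n^d)$ outputs and only $O(n^{d-1})$ signatures.

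**Consequences.** Theorem 1 turns results on graph isomorphism into results on sampling. LA-GFlowNets over 3-WL are universal for planar graphs (using Kiefer et al., 2019). Over $k$-WL with $k\ge2$, they are universal for treewidth at most $k$ (using Kiefer & Neuen, 2022). Some fixed order suffices for each class in the theorem that excludes a minor (using Grohe, 2017). For subcubic graphs, every fixed order has worst-case error tending to one.

## 4 Distributional Limits of Higher-Order Policies

The targets of Theorem 1 are disconnected, and the order of the policy is fixed. We now remove both restrictions and let the designer choose the construction process.

**Definition 3 (Monotone state graph of order $k$).** A state is a graph together with an $m$-bit memory word, and the initial graph is edgeless or empty. An action either stops and outputs the graph, or does the following:

1. It selects a tuple $\bar u$ of at most $k+1$ nodes.
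2. It creates at most $k+1$ new nodes and adds edges among the selected and new nodes.
3. It rewrites the memory.

The signature consists of the $k$-WL type of the current graph with $\bar u$, the added pattern, and the old and new memory words. For stopping, it consists of the type of the graph and the memory word. Any finite acyclic selection of such actions is allowed.

The signature determines the $k$-WL type of the next graph, so look-ahead is included. The memory can hold the index of a mixture component or a recurrent state of $m$ bits. Action masks are arbitrary, and need not be computable by a GNN. We only require that the state graph be fixed before the reward.

**Combs.** Let $(A,a)\equiv_k(B,b)$ be non-isomorphic connected rooted graphs. They have the same numbers of nodes and edges, whose sum we denote by $h$. Let $\Sigma$ consist of an empty symbol $\varnothing$ and the isomorphism classes of connected rooted subgraphs of $(A,a)$ and $(B,b)$ that contain the root. Then $q=\#\Sigma$ satisfies $3\le q\le2^{h+1}$.

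For a word $w\in\Sigma^\ell$, the graph $\mathrm{Comb}(w)$ has a path of $\ell$ nodes, its *spine*. The $i$-th spine node is joined by one edge to the root of a copy of $w_i$, its *tooth*, unless $w_i=\varnothing$. There are roughly $q^t$ combs of length $t$. The policy reads their subgraphs through an alphabet of only $q-1$ letters.

**Proposition 1 (One rooted collision suffices).** *Let $n\ge h+1$. There is a family $\mathcal Y$ of combs, all with the same numbers of nodes and edges and with at most $n$ nodes, with the following property. For every monotone state graph of order $k$ with $m$ memory bits, some $M\subseteq\mathcal Y$ forces every policy to satisfy*
$$\mathrm{ov}(p_T,U_M)\le\exp\Big(-\frac{n}{(h+1)2^{h+3}}+C_1\big(\sqrt n+(2^h+k)\log n+k^2+m\big)\Big),$$
*where $C_1$ is an absolute constant.*

The construction of Cai et al. (1992) supplies subcubic collisions with $h=O(k)$. This gives the following result.

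**Theorem 2 (Limits of higher-order GFlowNets).**

*(a) For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that the following holds for all large $n$ and all $1\le k\le c\log n$. Fix any monotone state graph of order $k$ with $m\le n^{1-\varepsilon}$ memory bits. There is a set $M$ of connected subcubic graphs, all with the same numbers of nodes and edges and with at most $n$ nodes, such that every policy satisfies*
$$\mathrm{TV}(p_T,U_M)\ge1-\exp(-n^{1-\varepsilon}).$$

*(b) For each fixed $k$ there is $c>0$ such that the same holds with $m\le cn$ and the bound $1-e^{-cn}$. For $k=1$, the graphs may instead be taken planar with maximum degree four.*

The subcubic combs used here have treewidth $O(k)$. By Theorem 1(a), an LA-GFlowNet of order $O(k)$ without memory samples every distribution on them exactly. On this family, a constant factor in the order therefore separates almost no overlap from exact sampling.

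**Illustration for 1-WL.** Take a triangle $axy$ rooted at $a$. Form $A$ by joining $x$ and $y$ with two further paths of length three. Form $B$ by attaching one further triangle at $x$ and one at $y$. These are the carbon skeletons of [2.2.1]propellane and dispiro[2.0.2.1]heptane. In both graphs, the partition into $\{a\}$, $\{x,y\}$ and the other four nodes is equitable with the same parameters, so they are 1-WL equivalent as rooted graphs. Only $A$ is 2-connected. Chains carrying parts of these two skeletons already force exponentially small overlap.

## 5 An Explicit Hard Reward

The target in Theorem 2 is a random subset of an exponentially large family. We now show that failure persists for a reward that is easy both to evaluate and to sample from.

**Atom-by-atom generation.** States are connected graphs with at most $n$ nodes, each node having one of two features, together with an $m$-bit memory word. The first action creates a node. Each later action attaches a new node to an existing one, joins an ordered pair of non-adjacent nodes, or stops. Every action other than stopping may write any word to memory. A policy *of order $k$* uses the signatures of Definition 3. There are no further masks, but any mask determined by the signature, such as a valence bound, can be imposed through the logits.

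**Theorem 3 (Explicit failure).** *There are a constant $c>0$ and rewards $R_n$ with values in $\{0,1\}$ such that the following holds for all large $n$.*

*(a) $R_n$ is supported on connected subcubic graphs with at most $n$ nodes and is computable in time polynomial in $n$. The target $\pi_n\propto R_n$ can be sampled in expected polynomial time.*

*(b) For every atom-by-atom policy of order $k\le c\log n$ with $m\le\sqrt n$ memory bits, there is a set $\mathcal Z$ of graphs with*
$$\pi_n(\mathcal Z)\le e^{-\sqrt n}\qquad\text{and}\qquad p_T(\operatorname{supp}\pi_n\setminus\mathcal Z)\le n^{-c}.$$
*In particular, $\mathrm{TV}(p_T,\pi_n)\ge1-n^{-c}-e^{-\sqrt n}$.*

Thus any such policy that often outputs rewarded graphs has collapsed onto a tiny fraction of the modes. Its average reward can be high while it misses almost the entire target. This adds a representational reason to the warning of Silva et al. (2025) against reward-based diagnostics.

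The proof uses the fact that a finished tooth is forgotten: the policy no longer knows whether it is $A$ or $B$. To cover many modes, the policy must at some point have forgotten many random choices while many others are still to be made. These two sets of choices are conditionally independent. We choose a reward that two independent sources of randomness can rarely satisfy together.

## 6 Conclusions, Limitations, and Broader Impact

**Conclusions.** On classes closed under subgraphs and disjoint unions, universal sampling by LA-GFlowNets is equivalent to isomorphism testing by their compositional encoder. A single collision makes the worst-case error tend to one. For monotone processes on subcubic graphs, neither logarithmic WL order nor $n^{1-\varepsilon}$ bits of global memory removes the obstruction.

**Limitations.** The results are worst-case and asymptotic, the constants for particular molecules are poor, and we report no experiments. The lower bounds do not cover edge deletions, node identifiers, per-node memory, unbounded-precision memory, or masks chosen from the reward. Theorem 3 concerns one state graph. We do not know whether errors tending to one persist at orders far above $\log n$. The method stops there because it needs many more teeth than there are letters in $\Sigma$.

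**Broader impact.** For the models covered here, a better loss or backward policy cannot give universality. That requires an encoder that is complete for the class, or a change outside the model, such as random node features.

## A Related Works

**Expressiveness of GFlowNets.** The closest work is Silva et al. (2025, Theorems 2–4), from which we take the question and the look-ahead architecture. Kim et al. (2025) discuss actions with identical embeddings and correct for graph automorphisms. Da Silva et al. (2026a) gain expressiveness by recording, at each node, when its degree changed. Da Silva et al. (2026b) prove universality with random features, building on Abboud et al. (2021). Both remedies put extra information on individual nodes, and so lie outside our model. Theorem 2 shows that a finite mixture index or a small global memory is not a substitute.

**Expressiveness of GNNs.** Chen et al. (2019) proved that function approximation with GNNs is equivalent to isomorphism testing. Theorem 1 is an analogue for sampling. For functions, one collision immediately gives an inapproximable target supported on the colliding pair. Remark 1 shows that this reasoning fails for samplers.

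**Techniques.** Lemma 1 is a covering and union bound argument in the style of Shannon's circuit lower bound. The proof of Theorem 3 adapts the idea of cutting a small-space source into independent parts (Kamp et al., 2011; Chattopadhyay & Li, 2016; Chattopadhyay & Liao, 2022). Here the policy can see almost all of its output, so it is far from a small-space source. We use only that it sees exponentially fewer states than there are modes.

## B Facts on the WL Hierarchy

Two structures are $\equiv_k$-equivalent exactly when Duplicator wins the bijective game with $k+1$ pebbles on them (Hella, 1996).

**Fact 1 (Substitution).** Let $\bar u$ be a tuple in a graph $X$. If $A\equiv_kB$, then $(X\sqcup A,\bar u)\equiv_k(X\sqcup B,\bar u)$. If $(A,a)\equiv_k(B,b)$, the same holds after joining a node of $X$ to $a$ and to $b$, respectively. Duplicator plays the identity on $X$ and her winning strategy on $A$.

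**Fact 2 (Tuples).** If $G\equiv_{k+2}H$, there are bijections between their nodes, and between their ordered pairs of nodes, that preserve $k$-WL types. They are given by Duplicator's first two moves, after which those two pebbles stay in place.

**Fact 3 (Small collisions).** For every $k$, there are non-isomorphic connected subcubic rooted graphs $(A,a)\equiv_k(B,b)$ with $O(k)$ nodes and roots of degree two. They can be constructed in time polynomial in $k$.

Indeed, Cai et al. (1992, Section 6), applied to explicit cubic expanders, give connected cubic graphs $G\equiv_{k+2}G'$ with $O(k)$ nodes. Their graphs are colored, but they remain non-isomorphic without the colors. Each gadget is a subdivided $K_4$, and the edges inside gadgets are exactly those on 6-cycles. So an isomorphism preserves the gadgets and hence the parity of the twist. By Fact 2, choose an ordered edge in each graph with equal $k$-WL types, and subdivide it by a root. Duplicator extends her strategy by matching the roots. Suppressing the roots recovers $G$ and $G'$, so the rooted graphs are not isomorphic.

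## C Proofs

### C.1 Proof of Lemma 1

Logarithms are in base two. If $P\log\Gamma>N$, the bound is trivial for $C_0\ge1$, so assume otherwise. By continuity, we may assume that all logits are finite.

Delete the actions that are not useful, and renormalize the softmax. This does not decrease the probability of any trajectory with output in $\mathcal Y$. It therefore suffices to treat the pruned state graph, on which a policy is a vector of $P$ logits and $p_T$ is a distribution on $\mathcal Y$.

**A finite net.** Put $\eta=1/(2TN)$, and let $\Lambda$ be the least multiple of $\eta$ that is at least $\ln(D/\eta)$. Modify a policy in two steps.

First, round each logit down to a multiple of $\eta$. Each action keeps at least a fraction $e^{-\eta}$ of its probability. So the action distribution at each state changes by at most $\eta$ in TV.

Second, sort the logits and shrink every consecutive gap larger than $\Lambda$ to $\Lambda$. At a given state, consider the available actions that no such gap separates from the best available action. Their relative probabilities do not change. All other actions have total probability at most $De^{-\Lambda}\le\eta$, both before and after the change. So the TV change is again at most $\eta$.

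Coupling the two policies for $T$ steps shows that $p_T$ changes by at most $2\eta T=1/N$. After a common shift, the new logits lie in $\{0,\eta,\dots,P\Lambda\}$. Hence every $p_T$ is within $1/N$ of a member of a fixed set $\mathcal Q$ with
$$\ln\#\mathcal Q\le P\ln(1+P\Lambda/\eta)=O(P\log\Gamma).$$

**A random target.** Let $M$ be a uniformly random subset of $\mathcal Y$ of size $K=\lceil\sqrt{NP\log\Gamma}\rceil\le N$. Fix $p\in\mathcal Q$ and put $g(x)=\min\{1,Kp(x)\}$. Then
$$\mathrm{ov}(p,U_M)=S/K,\qquad S=\sum_{x\in M}g(x),$$
and the mean of $g$ over $\mathcal Y$ is at most $K/N$.

The expectation of a convex function of a sum is no larger when sampling without replacement than with replacement (Hoeffding, 1963, Theorem 4). Since $2^g\le1+g$ on $[0,1]$,
$$\mathbb E\,2^S\le(1+K/N)^K\le e^{K^2/N}.$$
Put $L=\ln(\Gamma\,\#\mathcal Q)$. Markov's inequality gives $\Pr[S\ge2(K^2/N+L)]\le e^{-L}$. By a union bound over $\mathcal Q$, with probability at least $1-1/\Gamma$ every policy satisfies
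$$\mathrm{ov}(p_T,U_M)\le\frac{2K}N+\frac{2L}K+\frac1N=O\Big(\sqrt{\frac{P\log\Gamma}N}\Big).\qquad\square$$

### C.2 Proof of Theorem 1

**Part (a).** We use the flow of the uniform backward policy (Bengio et al., 2023). For a graph $s\in\mathcal C$ on $\{1,\dots,n\}$, let $\rho(s)$ be the target mass of its isomorphism class divided by the number of labeled graphs in that class. Define recursively
$$F(s)=\rho(s)+\sum_{s'\text{ child of }s}\frac{F(s')}{e(s')}.$$
Give stopping the weight $\rho(s)$, and give the move to $s'$ the weight $F(s')/e(s')$. Both $\rho$ and $F$ are isomorphism-invariant, so by assumption they are functions of $\Phi$. The logarithms of the weights are therefore admissible logits.

A graph $s'$ has exactly $e(s')$ parents, all in $\mathcal C$. By induction on $e(s)$, the policy visits $s$ with probability $F(s)/F(s_o)$. It thus outputs $s$ with probability $\rho(s)/F(s_o)$. Summing over $s$ gives $F(s_o)=1$, and so $p_T=\pi$.

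**Part (b).** Let $A,B\in\mathcal C$ be non-isomorphic graphs with equally many nodes and $\Phi(A)=\Phi(B)$. List their connected subgraphs up to isomorphism as $H_0=K_1,H_1,\dots,H_d$. At least one of $A,B$ has an edge, so $d\ge1$. Implicit constants below depend only on $A$ and $B$.

Let $\mathcal D_r\subseteq\mathcal C$ be the set of $r$-node graphs whose components are all on this list. Such a graph $G$ is determined by its vector $z(G)\in\mathbb Z_{\ge0}^{d+1}$ of component multiplicities, subject only to
$$\sum_iz_i\,\#V(H_i)=r.\tag{1}$$
Since $H_0$ has one node, $\#\mathcal D_n=\Theta(n^d)$.

Call $G\in\mathcal D_r$ *reduced* if $z_i(G)<z_i(A)$ for some $i$. There are $O(1)$ choices for $i$ and this coordinate. The other $d$ coordinates satisfy the linear equation (1). So $\mathcal D_r$ has $O(n^{d-1})$ reduced members for every $r\le n$.

If $G$ is not reduced, then $G=G'\sqcup A$, and we may replace it by $G'\sqcup B$. Each replacement adds the same vector $z(B)-z(A)$. This vector is nonzero and preserves (1), so it has a negative coordinate. Repeated replacement therefore ends at a reduced graph.

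Take $\mathcal Y=\mathcal D_n$. This set is closed under edge deletion, so every useful action starts in $\mathcal D_n$. Consider a useful action that adds $uv$ to $s$. Write $s=X\sqcup Y$, where $X$ is the union of the components containing $u$ and $v$. There are $O(1)$ possibilities for $(X,uv)$ up to isomorphism. By compositionality, a replacement inside $Y$ changes none of $\Phi(s)$, $\Phi(s,uv)$ and $\Phi(s+uv)$. We may thus assume that $Y$ is reduced. The same argument, with $X$ empty, applies to stopping.

Hence $P=O(n^{d-1})$, while $N=\Theta(n^d)$ and $T,D\le n^2$. Lemma 1 gives overlap $O(\sqrt{\log n/n})$, and $\#M\le(n+1)^d$. $\square$

### C.3 Proof of Remark 1

On graphs of maximum degree two, stable color refinement determines the multiset of path components and the number of nodes on cycles. It therefore identifies every linear forest. With look-ahead, it also recognizes the actions that close a path into a cycle.

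Open each cycle of a target graph into a path, which gives a distribution on linear forests. Use the policy of Theorem 1(a) for this distribution, but divide each stopping weight equally among the actions that close a path. Once a cycle is present, give positive weight only to closing actions, and stop when no path remains. The output has the target law. $\square$

### C.4 Proof of Proposition 1

Put $t=\lfloor n/(h+1)\rfloor$. A comb of length $t$ has at most $n$ nodes and at most $n$ edges.

**Counting outputs.** The edges of the spine are bridges. A comb together with the two ends of its spine, in order, therefore determines its word. So the combs of length $t$ form at least $q^t/n^2$ isomorphism classes. Let $\mathcal Y$ be a largest subfamily with common numbers of nodes and edges. Then
$$q^t/(n+1)^4\le N\le q^t\le2^n.$$

**Counting multisets of words.** Put $Q=q-1\ge2$. For $0<x<1/Q$, the number of multisets of nonempty words over $Q$ letters with total length at most $t$ is at most
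$$x^{-t}\prod_{\ell\ge1}(1-x^\ell)^{-Q^\ell}\le x^{-t}\exp\Big(2\sum_{\ell\ge1}(Qx)^\ell\Big).$$
Taking $Qx=e^{-1/\sqrt t}$ bounds this by $Q^te^{3\sqrt t}$.

**Counting signatures.** Actions only add nodes and edges. So a useful action starts at a subgraph $s$ of a comb of length $t$. The components of $s$ that meet the spine are combs, of total length at most $t$. Every other component is one of at most $2^{h+1}$ connected subgraphs of $A$ or $B$.

Let $\bar u$ be the selected tuple. Replace each tooth $B$ that contains no node of $\bar u$ by $A$. By Fact 1, the $k$-WL type of $(s,\bar u)$ is unchanged. The result is described by:

- a multiset of words over $\Sigma\setminus\{B\}$, of total length at most $t$;
- at most $k+1$ positions in these words at which to restore the letter $B$;
- the multiplicities of the other components;
- the locations of the nodes of $\bar u$.

Including the added pattern and the two memory words, we get
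$$P\le(q-1)^te^{3\sqrt t}\,(n+1)^{2^{h+1}+2k+2}\,2^{O(k^2)}\,4^m.$$
Put $\Delta=\sqrt n+(2^h+k)\log n+k^2+m$. Then $P/N\le\exp(-t/q+O(\Delta))$.

A useful trajectory changes the graph at most $2n$ times. By acyclicity, it visits at most $2^m$ states with any one graph. So $T\le e^{O(\Delta)}$. Counting tuples, patterns and memory words also gives $D\le e^{O(\Delta)}$. Hence $\log\Gamma=O(n+\Delta)$, and Lemma 1 bounds the overlap by $\exp(-t/(2q)+O(\Delta))$. Finally, $t\ge n/(2(h+1))$ and $q\le2^{h+1}$. $\square$

### C.5 Proof of Theorem 2

Use the pair from Fact 3, for which $h=O(k)$. Its combs are connected and subcubic, since the roots have degree two.

For (a), choose $c$ so that $2^h\le n^{\varepsilon/2}$. In Proposition 1, the negative term has magnitude $\Omega(n^{1-\varepsilon/2}/\log n)$, and the positive term is $O(n^{1-\varepsilon})$. The bound follows for large $n$.

For (b), $h$ is constant. The exponent is $-\Omega(n)+O(\sqrt n+m)$, which is at most $-cn$ when $m\le cn$, $c$ is small and $n$ is large. For the last assertion, use the pair from the illustration in Section 4. Its combs are planar with maximum degree four. $\square$

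### C.6 Proof of Theorem 3

A random variable has *min-entropy at least $r$* if no value has probability above $2^{-r}$. A *sumset source* will mean the XOR of two independent random strings in $\{0,1\}^n$, each of min-entropy at least $\sqrt n$.

We use the following case of Chattopadhyay & Liao (2022, Theorem 1). There are a constant $c_0>0$ and a polynomial-time function $\mathrm{Ext}$ on $\{0,1\}^n$, with $n^{\Omega(1)}$ output bits, such that for large $n$ the output on every sumset source is within $n^{-c_0}$ of uniform in TV. We may take $c_0$ rational and less than one.

**Step 1: The reward.** It suffices to treat $k=\lfloor c\log n\rfloor$, since policies of lower order are special cases. Take $(A,a)\equiv_{k+2}(B,b)$ from Fact 3. Choose $c<c_0$ small enough that $2^{h+1}\le n^{1/4}$, and put $t=\lfloor n/(h+1)\rfloor$. Give spine nodes one feature and tooth nodes the other. Two combs are now isomorphic exactly when their words agree up to reversal.

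Encode the letters of $\Sigma$ injectively by strings of $h+1$ bits. Encode $w\in\Sigma^t$ by concatenation, padded with zeros to $\mathrm{enc}(w)\in\{0,1\}^n$. Choose $j$ with $2n^{-c_0}\le2^{-j}<4n^{-c_0}$. Let $\mathcal F_0$ be the set of words for which $\mathrm{Ext}(\mathrm{enc}(w))$ begins with $j$ zeros. Let $\mathcal F$ consist of these words and their reversals. Set $R_n(G)=1$ exactly when $G\cong\mathrm{Comb}(w)$ for some $w\in\mathcal F$.

Reversal permutes coordinates and so preserves sumset sources. Therefore, if $\mathrm{enc}(x)$ is a sumset source for a random word $x$,
$$n^{-c_0}\le\Pr[x\in\mathcal F]\le10n^{-c_0}.\tag{2}$$
The encoding of a uniform word is the XOR of its two independent halves, each of min-entropy at least $\lfloor t/2\rfloor\ge\sqrt n$. Hence $\#\mathcal F\ge n^{-c_0}q^t$.

The alphabet can be listed, and teeth identified, in polynomial time by enumerating subgraphs and testing isomorphism (Luks, 1982). So $R_n$ is computable in polynomial time. To sample $\pi_n$, draw uniform words and reject those outside $\mathcal F$. Also reject non-palindromes with probability $1/2$. This proves (a).

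**Step 2: A Markov chain on words.** Fix a policy. On a trajectory with positive reward, every state that contains a spine node is a connected subgraph of a comb, and hence is a comb. Start the clock when the first spine node appears. Orient the spine by placing the second spine node on the right.

This gives a Markov chain on pairs $(w,\mu)$ of a word and a memory value. We kill the chain when the graph is no longer a comb of length at most $t$, or when it stops at length less than $t$. A surviving step enlarges one letter, adds $\varnothing$ at one end, or stops. Each step other than stopping adds an edge, so times lie in $\{0,\dots,n\}$. The letters $A$ and $B$ have the largest number of edges, so they never change once formed.

Let $\bar w$ be $w$ with every $B$ replaced by $A$, and let $I$ be the set of positions of $B$ in $w$. Call $v=(\bar w,\mu)$ the *visible state*. There are at most $2^{m+1}(q-1)^t$ visible states.

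We claim that the law of the next step depends only on $v$. By Fact 1, $\mathrm{Comb}(w)\equiv_{k+2}\mathrm{Comb}(\bar w)$. By Fact 2, the two states have the same multiset of action signatures, and hence the same softmax denominator. An action that selects a node in a tooth $A$ or $B$ kills the chain. Every other action has the same signature in both states, by Fact 1, and makes the same step. This proves the claim. By induction, the law of all remaining steps depends only on $v$.

Run the chain from $(\bar w,\mu)$. Let $\beta_v(o,y)$ be the probability that it stops at $y\in\Sigma^t$ after adding $o$ spine nodes on the left. The same steps, applied to $w$, end at the word $x$ with
$$\mathrm{enc}(x)=\mathrm{enc}(y)\oplus\delta_{o+I}.\tag{3}$$
Here $\delta_{o+I}$ contains the XOR of the codes of $A$ and $B$ in each block indexed by $o+I$, and zeros elsewhere. For fixed $o$, the map $I\mapsto\delta_{o+I}$ is injective.

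**Step 3: The exceptional set.** Put $\lambda=2\lceil\sqrt n\rceil$, and let $(v_i,I_i)$ be the state at time $i$. Call $(v,I)$ *heavy at time $i$* if
$$\Pr[I_i=I\mid v_i=v]>2^{-\lambda}.$$
The number of states that are heavy at some time is at most
$$H=(n+1)\,2^{m+1}(q-1)^t\,2^\lambda.$$
Call a continuation $(o,y)$ *likely* for $v$ if $\beta_v(o,y)>2^{-\lambda}$. Each $v$ has at most $2^\lambda$ likely continuations.

Call a state an *entry state* if its word has length one or it is one step after a heavy state. There are at most $q2^m+H(tq+2)2^m$ entry states. Let $Z\subseteq\Sigma^t$ contain the length-$t$ words of heavy states, and all words reached from an entry state by a likely continuation. Then
$$\#Z=O\big(n^2q\,4^{m+\lambda}(q-1)^t\big).$$
Let $\mathcal Z$ be the set of their combs. The support of $\pi_n$ has at least $\#\mathcal F/2$ elements, and $t/q=\Omega(n^{3/4}/\log n)$. So, for large $n$,
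$$\pi_n(\mathcal Z)\le\frac{2\,\#Z}{\#\mathcal F}\le\exp\big(O(\sqrt n)-t/q\big)\le e^{-\sqrt n}.$$

**Step 4: All other trajectories.** Let $\tau$ be the first time $i$ at which the state is not heavy at time $i$. Suppose that the final word $x$ lies in $\mathcal F\setminus Z$. The last state is then not heavy, so $\tau$ exists. The state at time $\tau$ is an entry state, so the continuation from it is not likely.

Define
$$f_{i,v}(I)=\Pr[\tau=i,\ I_i=I\mid v_i=v],\qquad g_{v,o}(y)=\beta_v(o,y)\,\mathbf 1\{\beta_v(o,y)\le2^{-\lambda}\}.$$
Both functions are at most $2^{-\lambda}$ everywhere. Write $\|f\|$ and $\|g\|$ for their total masses, which are at most one. By the Markov property at $\tau$ and Step 2,
$$\Pr[x\in\mathcal F\setminus Z]\le\sum_{i,v,o}\Pr[v_i=v]\sum_{I,y}f_{i,v}(I)\,g_{v,o}(y)\,\mathbf 1\{\mathrm{enc}(y)\oplus\delta_{o+I}\in\mathrm{enc}(\mathcal F)\}.$$

If $\|f_{i,v}\|$ or $\|g_{v,o}\|$ is below $2^{-\lambda/2}$, so is the inner sum. Otherwise, both functions normalize to distributions of min-entropy at least $\lambda/2\ge\sqrt n$. Then (3) is a sumset source, and (2) bounds the inner sum by $10n^{-c_0}\|f_{i,v}\|\,\|g_{v,o}\|$.

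We have $\sum_o\|g_{v,o}\|\le1$. The events $\{\tau=i\}$ are disjoint, so $\sum_{i,v}\Pr[v_i=v]\,\|f_{i,v}\|\le1$. There are at most $n+1$ values of each of $i$ and $o$. Therefore, for large $n$,
$$\Pr[x\in\mathcal F\setminus Z]\le10n^{-c_0}+(n+1)^2\,2^{-\sqrt n}\le n^{-c}.$$

Since $\mathcal F$ is closed under reversal, an output in $\operatorname{supp}\pi_n\setminus\mathcal Z$ has its final word in $\mathcal F\setminus Z$. This proves the second inequality in (b). The TV bound follows from
$$\mathrm{ov}(p_T,\pi_n)\le\pi_n(\mathcal Z)+p_T(\operatorname{supp}\pi_n\setminus\mathcal Z).\qquad\square$$
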